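# Tight Bounds on the Welfare Cost of Winrate in Model Marketplaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who pick among AI models task by task gain from having specialists to pick from. Donahue and Raghavan (2026) showed that a strong entrant rewarded by winrate spreads its effort across tasks, and that a different reward serves consumers better. This raises two questions: how much can any reward gain over winrate, and does the loss survive when every producer is strategic? We answer both in their model-creation setting, where $N$ producers divide fixed budgets among $T$ tasks and users choose by the Bradley–Terry–Luce rule with temperature $\beta$. If tasks have no value cap or a common one, every coarse correlated equilibrium under winrate yields at least a $\sqrt2-1$ fraction of optimal welfare, less a noise term $\beta T\log N$. The constant is exact, already for mixed Nash equilibria. Without caps, a $1/6$ fraction holds with a noise term of only $\beta\min(N,T)\log N$. By contrast, winrate can lose a factor of $\min(N,T)$ under myopic entry, and a factor of $N$ at every equilibrium when caps differ across tasks.

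## 1 Introduction

A user with access to several AI models can send code to one and legal questions to another. Her welfare depends mostly on the best model for each task, so effort that producers spend duplicating one another is largely wasted. Producers, however, are often judged by *winrate*: how frequently their model is the one picked.

Donahue and Raghavan (2026) formalize this tension. They show that a sufficiently strong entrant who maximizes winrate equalizes it across tasks. They propose *weighted winrate*, which makes the entrant specialize and raises consumer welfare. Their comparison fixes the incumbents and does not bound the size of the gain. If all producers homogenized, $N$ models could be worth no more than one. But a flat model is easy to beat, since a rival can give up one task and narrowly win the rest. How much is left for a better mechanism to recover once producers respond to each other?

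**Contributions.** We determine the worst-case ratio between optimal welfare and welfare under winrate. Section 2 recalls the model, in which value is linear in effort and budgets are arbitrary. In Section 4, we prove that at equilibrium the ratio is at most $1+\sqrt{1+\rho^2}\le1+\sqrt2$, where $\rho=\min(N/T,1)$. This holds up to an additive noise term, provided tasks have no cap or a common cap. In Section 5, we construct matching equilibria, including a market where weighted winrate realizes the whole factor $1+\sqrt2$. In Section 6, we show that both the equilibrium assumption and the assumption on caps are needed. For markets where the noise term is negligible, the results are as follows.

| Producer behavior | Caps | Supremum of the ratio |
|---|---|---|
| Coarse correlated equilibrium, given $\rho$ | none or common | $1+\sqrt{1+\rho^2}$ |
| Mixed Nash equilibrium, over all market sizes | none or common | $1+\sqrt2$ |
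| Myopic entry, given $N$ and $T$ | none | $\min(N,T)$ |
| Even the best equilibrium, given $N$ | unequal | $N$ |

## 2 Model

We use the model-creation setting of Donahue and Raghavan, with every producer free to act.

**Task structure:** There are $T\ge2$ tasks and $N\ge2$ producers with budgets $V_1\ge\dots\ge V_N>0$. Producer $i$ chooses values $v_{it}\ge0$ with $\sum_t v_{it}=V_i$. A market may also have *caps* $v_{it}\le c_t$, in which case we assume $V_1\le\sum_tc_t$. The cap is *common* if all $c_t$ are equal. We write
$$n=\min(N,T),\qquad \rho=n/T,\qquad R(\rho)=1+\sqrt{1+\rho^2}.$$

**Aggregation:** On task $t$, users pick model $i$ with the Bradley–Terry–Luce (BTL) probability $p_{it}=e^{v_{it}/\beta}/\sum_je^{v_{jt}/\beta}$, where $\beta>0$. Their utility is $u_t=\sum_ip_{it}v_{it}$. Let $L_t=\beta\log\sum_ie^{v_{it}/\beta}$. Since $(L_t-u_t)/\beta$ is the entropy of the user's choice,
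$$\max_iv_{it}\le L_t\le u_t+\beta\log N. \tag{1}$$

**Consumer welfare and producer incentives:** Consumer welfare is $W=\sum_tu_t$. The winrate of producer $i$ is $U_i=\sum_tp_{it}$, so $\sum_iU_i=T$. Its weighted winrate is $\sum_tp_{it}v_{it}$. Our benchmark is
$$\mathrm{OPT}=\max_{v\text{ feasible}}\ \sum_t\max_iv_{it}.$$
No mechanism can exceed OPT, even if it induces abstention or makes aggregation perfect. At most $n$ producers are needed to supply the task maxima, so $\mathrm{OPT}\le V_1+\dots+V_n$, with equality when there are no caps.

**Definition 1 (Equilibrium).** A *coarse correlated equilibrium* (CCE) is a distribution over profiles under which no producer can raise its expected winrate by switching to a fixed allocation. A *mixed Nash equilibrium* is a CCE in which producers randomize independently.

CCEs include the limiting outcomes of no-regret learning. Equilibria refer to winrate unless we say otherwise.

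## 3 Related work

**Competition among model producers:** The closest work is Donahue and Raghavan (2026), whose Theorems 4 and 5 give the single-entrant results described above. Raman, Fang and Chen (2026) study when pure equilibria of a leaderboard game have similar capability profiles. Their producers have production functions and investment costs, and maximize average *pairwise* winrate. Wei, Shi and Zhang (2026) study equilibria and welfare when platforms select from a pool of models. Yao et al. (2023) bound the price of anarchy for content creators who are rewarded for engagement, with choice noise counted as part of user utility.

**Contests and Colonel Blotto:** With perfect aggregation, our game is multiplayer Colonel Blotto. Building on Myerson (1993), Boix-Adserà, Edelman and Jayanti (2020) construct an equilibrium for equal budgets when $N$ divides $T$. Its marginals give a welfare ratio of $2-1/N$. Liu et al. (2024) study equilibria for unequal budgets that bind only in expectation. Chawla, Hartline and Sivan (2012) show that total effort is at most twice the best submission, in expectation, in highest-bid-wins all-pay contests with i.i.d. types. These results suggest a factor of 2. We treat all equilibria, unequal hard budgets and noisy choice, and the answer is larger.

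Our upper bound uses the standard method of summing deviation inequalities (e.g., Syrgkanis and Tardos, 2013). Lemma 1 is a hard-budget refinement of the classical General Lotto guarantee that mean $b$ wins against mean $m\ge b$ with probability at least $b/2m$ (see Hart, 2008). Our Nash example draws on the asymmetric all-pay equilibria of Baye, Kovenock and de Vries (1996).

## 4 Consumer welfare at equilibrium

In this section, we limit what any mechanism can gain over winrate. Proofs are in Appendix A.

**Converting budget into wins:** Suppose that value $x$ wins a random task with probability $G(x)$, and that the value needed to win has mean at most $m$. The Lotto guarantee suggests that budget $V$ should buy $V/2m$ wins. With a hard budget this fails, because a small producer may be unable to afford any win. However, this happens only where $G$ dips below its concave envelope, and such a dip improves the rate available to everyone. Lemma 1 describes both effects with one parameter.

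**Lemma 1.** *Let $m>0$ and let $G:[0,2m]\to[0,1]$ be continuous and nondecreasing, with $\int_0^{2m}(1-G)\le m$. There is $\delta\in[0,1]$ such that every $V>0$ is a sum of at most $\lceil V/m\rceil$ numbers $x_j\in[0,2m]$ satisfying*
$$\sum_jG(x_j)\ \ge\ \frac{1+\delta^2}{2}\cdot\frac Vm-\delta .$$

There are only $T$ wins to share. Applying the lemma to the $n$ largest producers therefore forces $m$, and with it consumer welfare, to be large.

**Theorem 1.** *In a market with no caps or a common cap, every CCE satisfies*
$$\mathbb EW\ \ge\ \frac{\mathrm{OPT}}{R(\rho)}-\beta T\log N\ \ge\ (\sqrt2-1)\,\mathrm{OPT}-\beta T\log N .$$

**Impacts of noise:** When there are many tasks, the noise term in Theorem 1 may exceed OPT. This is also where homogenization seems most attractive, because narrow leads barely change a user's choice. The loss is nevertheless bounded: noise can be charged per producer instead of per task.

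**Theorem 2.** *In a market with no caps, every CCE satisfies $\mathbb EW\ge\kappa\,\mathrm{OPT}-\beta n\log N$, where*
$$\kappa=\max\left\{\frac1N,\ \frac{(1-1/N)^2}{R(\rho)}-\min\Big(e^{-2},\frac1{\log N}\Big)\right\}\ \ge\ \frac16 .$$

For example, if the $n$ largest budgets average at least $12\beta\log N$, no mechanism gains more than a factor of 12, however many tasks there are. As $N$ grows, $\kappa$ approaches the constant in Theorem 1.

The order of this noise term is necessary. If $N\le T$ and all budgets equal $\frac\beta2\log N$, then $p_{it}\le N^{-1/2}$ in every profile. Hence $W\le\mathrm{OPT}/\sqrt N$, while $\mathrm{OPT}=\frac12\beta n\log N$.

## 5 Markets where the bound is attained

Next, we show that the constant in Theorem 1 cannot be improved. Proofs are in Appendix B.

**Theorem 3.** *For every $\varepsilon>0$, there is a market with no caps and $\beta T\log N\le\varepsilon\,\mathrm{OPT}$ in which:*

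1. *winrate has a mixed Nash equilibrium with $\mathbb EW\le(\sqrt2-1+\varepsilon)\,\mathrm{OPT}$;*
2. *weighted winrate has a pure Nash equilibrium with $W\ge(1-\varepsilon)\,\mathrm{OPT}$.*

For intuition, let $a=\sqrt2-1$. The market has a *generalist* with budget $aT$, many *challengers* who share a budget of $(1-a)T$, and a large number of *small producers* with budget $a$ each. The optimum gives nearly every task to a small producer, so $\mathrm{OPT}\approx(1+a)T$.

In equilibrium, the threat of the small producers makes the generalist place about $a$ on every task, which makes them redundant. The challengers then compete above this floor. The best value on a task is approximately the larger of $a$ and a uniform draw from $[0,1]$, so welfare is about $(1+a^2)T/2$.

With correlation, the dependence on the number of producers is exact as well.

**Theorem 4.** *For every rational $\rho\in(0,1]$ and every $\varepsilon>0$, there is a market with no caps, $N=\rho T$ and $\beta T\log N\le\varepsilon\,\mathrm{OPT}$ that has a CCE with $\mathbb EW\le(1/R(\rho)+\varepsilon)\,\mathrm{OPT}$.*

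## 6 When homogenization is costly

By (1), every profile has $W\ge V_1-\beta T\log N\ge\mathrm{OPT}/n-\beta T\log N$. Here, we give two settings in which winrate does no better than this. Proofs are in Appendix C.

**Myopic entry:** First, we repeat the single-entrant analysis of Donahue and Raghavan. The first producer, who is indifferent, spreads its budget evenly. Each later producer maximizes winrate against those already present.

**Lemma 2.** *For all $N,T\ge2$ and $\varepsilon>0$, there is a market with no caps and $\beta T\log N\le\varepsilon\,\mathrm{OPT}$, and an entry order, whose unique outcome under myopic entry has $W\le(1+\varepsilon)\,\mathrm{OPT}/n$.*

**Saturated tasks:** Second, suppose that many tasks saturate at a low value while a few leave room for progress. A model at the cap cannot be beaten, so duplication becomes stable.

**Lemma 3.** *For all $N\ge2$ and $\varepsilon>0$, there is a market with equal budgets, two cap levels and $\beta T\log N\le\varepsilon\,\mathrm{OPT}$ in which every CCE has $\mathbb EW\le(1+\varepsilon)\,\mathrm{OPT}/N$.*

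## 7 Future directions

For interchangeable tasks and small noise, replacing winrate gains at most a factor of $1+\sqrt2$ at equilibrium, and weighted winrate can gain that much. Larger gains are possible when producers are myopic or tasks saturate unevenly.

Several questions remain. Theorem 3 uses more producers than tasks, and we do not know the exact ratio for Nash equilibria when $\rho<1$. We have not optimized the constant $1/6$ in Theorem 2. Our results also do not cover nonlinear scaling laws or incremental model replacement.

## A Proofs for Section 4

Write $R=R(\rho)$. Since $R(R-2)=\rho^2$, every real $\delta$ satisfies
$$R(1+\delta^2)-2(1+\rho\delta)=R(\delta-\rho/R)^2\ge0. \tag{2}$$

### Proof of Lemma 1

Rescale so that $m=1$. Let $\ell$ be a line supporting the concave envelope of $G$ at $1$. Then $\ell\ge G$ on $[0,2]$, its slope $s$ is nonnegative, and $\ell=G$ at some points $y\le1\le z$ of $[0,2]$.

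Put $\theta=\ell(1)\le1$. We have $2\theta=\int_0^2\ell\ge\int_0^2G\ge1$. Because $\ell(0)\ge0$, we also have $s\le\theta$ and $\ell(x)\ge\theta x$ on $[0,1]$. Define
$$\delta=\max_{0\le r\le z}\ \min\{\ell(r)-G(r),\ \theta r\}.$$
Then $0\le\delta\le\ell(z)=G(z)\le1$.

*First, we split $V$ so that $\sum_jG(x_j)\ge\theta V-\delta$.* Let $k=\lceil V\rceil$.

- Suppose $V\ge ky$. As $V\le kz$, we can write $V$ as a sum of $k$ numbers in $[y,z]$, all equal to $y$ or $z$ except for one, $r$. We have $\ell(r)-G(r)\le\ell(r)-\ell(y)\le\theta r$, so $\ell(r)-G(r)\le\delta$. Thus $\sum_jG(x_j)\ge k\ell(V/k)-\delta\ge\theta V-\delta$.
- Suppose $V<ky$. Use $\lfloor V/y\rfloor\le k-1$ copies of $y$ and a remainder $r<y$. Here $G(y)\ge\theta y$, and $\theta r-G(r)\le\min\{\ell(r)-G(r),\theta r\}\le\delta$.

*Second, we show that $\theta\ge(1+\delta^2)/2$.* Let $r$ attain the maximum defining $\delta$. Then $G(r)+\delta\le\ell(r)\le1$ and $r\ge\delta/\theta$.

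Suppose $\ell(2)\ge1$. For $q\in[0,1]$, let $Y(q)$ be the least $x$ with $G(x)\ge q$, or $2$ if there is none. Then $\int_0^1Y=\int_0^2(1-G)\le1$ and $\ell(Y(q))\ge q$. For $q\in(G(r),G(r)+\delta]$ we have $Y(q)\ge r$, and hence the stronger bound $\ell(Y(q))\ge G(r)+\delta$. Therefore
$$\theta\ge\int_0^1\ell(Y(q))\,dq\ge\frac12+\frac{\delta^2}2.$$

Suppose instead that $\ell(2)<1$, so $s<1-\theta$. For $0\le h\le\delta/\theta$, we have $\ell(r-h)-G(r-h)\ge\delta-sh$. Integrating over $h$ gives
$$2\theta-1\ge\int_0^2(\ell-G)\ge\delta^2\Big(\frac1\theta-\frac{1-\theta}{2\theta^2}\Big)=\delta^2\Big(1+\frac{(1-\theta)(2\theta-1)}{2\theta^2}\Big)\ge\delta^2.\qquad\blacksquare$$

### Proof of Theorem 1

Rescale values so that $\beta=1$. Draw a profile from the CCE and an independent uniform task $t$. Let $L=L_t$, $Z=e^L$ and $m=\mathbb EL$, and define
$$\phi(x)=\mathbb E\,\frac{e^x}{e^x+Z-1}.$$
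The rivals of any producer $i$ have total weight $Z-e^{v_{it}}\le Z-1$. Producer $i$ can place any feasible values $x_1,\dots,x_T$ on the tasks in a uniformly random order, so
$$\mathbb EU_i\ge\sum_j\phi(x_j). \tag{3}$$
Direct integration gives $\int_0^\infty(1-\phi)=\mathbb E\log Z=m$. By (1),
$$V_1\le mT\le\mathbb EW+T\log N. \tag{4}$$

It suffices to prove $\mathrm{OPT}\le RmT$. If there is a common cap $c<2m$, then $\mathrm{OPT}\le cT\le RmT$.

Otherwise, apply Lemma 1 to $\phi$. By (4), each split has at most $T$ parts. Each part is at most $2m$, so the split is feasible after padding with zeros. Summing (3) over $i\le n$ gives
$$T\ge\frac{1+\delta^2}{2m}\,\mathrm{OPT}-n\delta .$$
Hence $\mathrm{OPT}\le mT\cdot2(1+\rho\delta)/(1+\delta^2)\le RmT$, by (2). $\blacksquare$

### Proof of Theorem 2

BTL gives higher values higher probability, so $u_t\ge\frac1N\sum_iv_{it}$ and $W\ge\mathrm{OPT}/N$. If $T\le N$, the second term in $\kappa$ follows from Theorem 1. So assume $N<T$, in which case $\mathrm{OPT}=\sum_iV_i$. Keep the notation above, and put $\eta=\min(e^{-2},1/\log N)$.

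We now count the wins that a producer gets with value zero. Let $f=\phi(0)=\mathbb Ee^{-L}\le1/N$. Apply Lemma 1 to $G=(\phi-f)/(1-f)$, with $m/(1-f)\ge m$ in place of $m$. The splits are again feasible, and (3) gives
$$\mathbb EU_i\ge Tf+(1-f)^2\,\frac{1+\delta^2}{2m}\,V_i-\delta .$$
Sum over $i$ and multiply by $m$:
$$mT(1-Nf)+\delta Nm\ \ge\ (1-1/N)^2\,\frac{1+\delta^2}2\,\mathrm{OPT}. \tag{5}$$
By (4), $Nm\le\rho\,\mathbb EW+N\log N$. We claim that
$$mT(1-Nf)\le\mathbb EW+\eta\,\mathrm{OPT}. \tag{6}$$

Both $L$ and $1-Ne^{-L}$ increase with $L$, so they are nonnegatively correlated. Thus $m(1-Nf)\le\mathbb E[L(1-Ne^{-L})]$. With $g(y)=ye^{-y}$, we have
$$L(1-Ne^{-L})-u_t=\sum_i\big(g(L-v_{it})-g(L)\big).$$
So (6) follows if $g(L-v)-g(L)\le\eta v$ for $0\le v\le L$.

The bound $e^{-2}v$ holds because $-g'(y)=(y-1)e^{-y}\le e^{-2}$. Since $L\ge\log N$, it remains to prove the bound $v/L$. For $v\ge L/2$, it follows from $0\le g\le1/e$. For $v<L/2$, note that the maximum of $y(y-1)e^{-y}$ over $y\ge0$ occurs at $(3+\sqrt5)/2$ and is below $1/2$. Hence $-g'(y)\le1/(2y)\le1/L$ on $[L/2,L]$. This proves (6).

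Substitute both bounds into (5), divide by $1+\rho\delta\ge1$, and use (2):
$$\mathbb EW\ge\Big(\frac{(1-1/N)^2}{R}-\eta\Big)\mathrm{OPT}-N\log N .$$
Finally, $1/N\ge1/6$ for $N\le6$. For $N\ge7$, we have $\kappa\ge\frac{36}{49}(\sqrt2-1)-e^{-2}>0.168>1/6$. $\blacksquare$

## B Proofs for Section 5

We use Glicksberg's (1952) theorem: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. In particular, games with compact metric strategy sets and continuous payoffs have mixed Nash equilibria.

### Proof of Theorem 3

Let $a=\sqrt2-1$. For even $k\to\infty$, set $T=k^2$, $\tau=1/T$ and $\beta=T^{-2}$. The market contains:

- a generalist, labeled $0$, with budget $aT$;
- $k$ challengers, labeled $1,\dots,k$, with budget $(1-a)k$ each;
- $T^2$ small producers with budget $a$ each.

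Then $\mathrm{OPT}=T+(T-k-1)a=(1+a-o(1))T$, and $\beta T\log N\to0$.

We take an equilibrium in which producers of the same class use the same strategy, and each strategy is invariant under permuting tasks. To see that one exists, apply Glicksberg's theorem to triples of invariant strategies. Map each triple to the invariant best responses of one member of each class. These exist because a best response can be averaged over permutations.

Fix a task. Let $X_i$ be the independent values placed on it, $M$ their maximum, and $M_{-i}$ the maximum without $i$. Let $\phi_i(x)$ be the probability that $i$ is picked if it places value $x$.

For large $k$, we have $Ne^{-\tau/\beta}\le\tau$. So the models that trail the maximum by at least $\tau$ are picked with total probability at most $\tau$. In particular,
$$\Pr(M_{-i}\le x-\tau)-\tau\ \le\ \phi_i(x)\ \le\ \Pr(M_{-i}\le x+\tau)+\tau. \tag{7}$$
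We will determine the limiting distribution of $M$.

**Step 1: Supporting lines.** For $i\in\{0,1\}$, let $b_i=\mathbb EX_i=V_i/T$. Let $r_i+\lambda_ix$ support the concave envelope of $\phi_i$ on $[0,\infty)$ at $b_i$. Both coefficients are nonnegative.

The envelope at $b_i$ is the supremum of $\mathbb E\phi_i$ over two-point distributions with mean $b_i$. A producer can imitate such a distribution across its $T$ tasks, rounding down the number of higher values and placing any leftover budget anywhere. This loses at most one win in total. So in equilibrium $\mathbb E\phi_i(X_i)\ge r_i+\lambda_ib_i-\tau$. That is,
$$D_i(x):=r_i+\lambda_ix-\phi_i(x)\ge0,\qquad\mathbb ED_i(X_i)\le\tau. \tag{8}$$

**Step 2: The small producers create a floor.** By symmetry, each small producer has total expected winrate at most $T/T^2=\tau$. It could place $a$ on our task, so (7) gives
$$\Pr(M\le a-\tau)\le2\tau. \tag{9}$$
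By Markov's inequality, $\Pr(X_1\le a/2)\ge1/2$ for large $k$. Independence and (9) give $\Pr(M_{-1}\le a-\tau)\le4\tau$, so $\phi_1(a/2)\le5\tau$. Thus $D_1\ge r_1-5\tau$ on $[0,a/2]$, and (8) yields $r_1\le7\tau$. It follows that
$$\Pr(\text{a challenger is picked})=k\,\mathbb E\phi_1(X_1)=(1-a)\lambda_1+O(1/k). \tag{10}$$
Hence $\lambda_1$ is bounded. So are $r_0$ and $\lambda_0$, because $r_0+\lambda_0a\le1+\tau$.

**Step 3: Passing to a limit.** Let $Y=\max_{1\le i\le k}X_i$. The variables $X_0$, $Y$ and the largest value of a small producer all have mean at most 1. Along a subsequence, their distribution functions therefore converge weakly to distribution functions $F$, $H$ and $K$. We may also assume $(\lambda_1,r_0,\lambda_0)\to(\lambda,r,\mu)$.

Then $M$ and $M_{-1}$ both have limiting distribution function $G=FHK$, and $M_{-0}$ has limit $HK$. Also $K=1$ on $[a,\infty)$, and $G=0$ below $a$ by (9). We claim that for $x\ge0$,
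$$G(x)\le\lambda x,\quad\text{with equality on }\operatorname{supp}H, \tag{11}$$
$$H(x)K(x)\le r+\mu x,\quad\text{with equality on }\operatorname{supp}F. \tag{12}$$

The inequality in (11) follows from (7) and (8) at continuity points, and then everywhere by right-continuity. For equality, note that $\mathbb ED_1(Y)\le k\tau\to0$. So for each $x\in\operatorname{supp}H$, there are $x_k\to x$ with $D_1(x_k)\to0$. By (7), $\lambda x=\lim\phi_1(x_k)\le G(x)$. The same argument with $X_0$ proves (12). Note that (11) forces $\lambda>0$.

**Step 4: $H$ has no positive atom.** Suppose $H$ has an atom at $x>0$. Then $G(x)=\lambda x>0$. Fix $0<h<x/2$ and let $I=(x-h,x+h)$. For each challenger, let $X_i'=x+2h$ if $X_i\in I$, and $X_i'=X_i$ otherwise. By (8) and Markov's inequality,
$$\sum_{i=1}^k\mathbb E[\phi_1(X_i')-\phi_1(X_i)]\le3h\lambda_1k\Pr(X_1\in I)+k\tau\le\frac{6h\lambda}{x}+o(1). \tag{13}$$

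The left side is the expected sum of the gains from making these changes one at a time. Each gain is nonnegative. If $M<x+h$ and at least two challengers lie in $I$, the gains sum to at least $2(1-\tau)-1$ for large $k$.

To bound the probability of this event, divide the challengers into two halves. The maximum of each half has limiting distribution function $\sqrt H$. So the event has probability at least
$$\big(\sqrt{H(x)}-\sqrt{H(x-)}\big)^2F(x)K(x)-o(1).$$
The main term is positive and independent of $h$, which contradicts (13) for small $h$.

**Step 5: $F(a)=1$.** The mean of $F$ is at most $a$, so the claim holds if $\operatorname{supp}F\subseteq[a,\infty)$.

Otherwise, take $y\in\operatorname{supp}F$ with $y<a$. On $(y,a)$, we have $F>0$ and $G=0$. Hence $H(y)K(y)=0$, and (12) gives $r=0$ and then $\mu>0$.

Now consider any $x\in\operatorname{supp}F$ with $x>a$. By (12), $H(x)=\mu x$, while $H(x')\le\mu x'<H(x)$ for $a\le x'<x$. As $H$ has no atom at $x$, its support accumulates at $x$ from the left. By (11), $G(x-)=G(x)=\lambda x$. Dividing by $H(x-)=H(x)=\mu x$ gives
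$$F(x-)=F(x)=\lambda/\mu.$$
So $F$ has no atoms above $a$ and takes a single value on its support there. This is possible only if $F(a)=1$.

**Step 6: Identifying the limit.** On $[a,\infty)$, we now have $G=H$, and this function is continuous. If $x\ge a$ and $H(x)<1$, let $x'$ be the largest point with $H(x')=H(x)$. Then $x'\in\operatorname{supp}H$, so $H(x)=\lambda x'\ge\lambda x$. Together with (11), this gives
$$G(x)=H(x)=\min(\lambda x,1)\qquad\text{for }x\ge a.$$

In the limit, the overall maximum is at least $a$, all non-challengers are at most $a$, and $Y$ has no atom at $a$. So the probability that a challenger is picked tends to $1-H(a)$. By (10), $(1-a)\lambda=1-\min(\lambda a,1)$, whose only positive solution is $\lambda=1$.

Thus $G(x)=0$ below $a$ and $G(x)=x$ on $[a,1]$. Its mean is $(1+a^2)/2$.

**Step 7: Convergence of welfare.** We have $\mu>0$. Otherwise, (12) would give $r\ge1$, while equality at a point of $\operatorname{supp}F\subseteq[0,a]$ would give $r\le H(a)=a$.

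So there is a constant $C>1$ such that, for large $k$ and $i\in\{0,1\}$, we have $D_i(x)\ge\lambda_ix-1\ge x/C$ whenever $x\ge C$. By (8),
$$\mathbb E[M\mathbf 1_{M\ge C}]\le C(k+1)\tau\to0.$$
Hence $\mathbb EM\to(1+a^2)/2$. Since $\mathbb EW\le T\,\mathbb EM$, along our subsequence
$$\limsup\frac{\mathbb EW}{\mathrm{OPT}}\le\frac{1+a^2}{2(1+a)}=\sqrt2-1 .$$
This proves part 1.

**Weighted winrate.** For part 2, we use the greedy load-balancing equilibrium of Fotakis et al. (2002). Give producer $i$ weight $e^{V_i/\beta}-1$. In decreasing order of weight, each producer puts its whole budget on a task with the least total weight so far.

The last producer placed on a task is the lightest there, and it chose a least-loaded task. So in the final profile, every producer is on a task where its rivals' load is smallest. Any allocation gives producer $i$ weighted winrate at most $V_i$ times the largest pick probability it can reach on one task. Its current allocation attains this bound, as in Lemma 5 of Donahue and Raghavan, so the profile is an equilibrium.

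The $n$ largest producers occupy distinct tasks. By (1), $W\ge\mathrm{OPT}-\beta T\log N$. $\blacksquare$

### Proof of Theorem 4

Put $a=\rho/R(\rho)\le\sqrt2-1$ and $h=\lceil2/a\rceil$, and fix $0<\eta<1/4$. Take $k>h$ large with $\rho k$ an integer. Set $T=k^2$ and $N=\rho T$. Define
$$w_j=\max(a,j/k),\qquad \bar w=\frac1k\sum_{j=1}^kw_j,\qquad z=\frac{1-\eta-\bar w}{h}.$$
As $k$ grows, $\bar w\to(1+a^2)/2<0.6$. So we may assume $0<z\le a/2$ and $1/(kz)\le\eta/2$.

There are $k$ large producers with budget $(1-\eta)k$. Label the tasks by $\mathbb Z_k\times\{1,\dots,k\}$ using a uniformly random bijection, shared by the large producers. For each $j$, large producer $i$ places $w_j$ on $(i,j)$ and $z$ on each of $(i+1,j),\dots,(i+h,j)$. This spends its budget exactly.

The other $N-k$ producers have budget $(1-\eta)a$. Independently of the labeling, they play a mixed Nash equilibrium of the game among themselves, with the large producers' distribution fixed. So they have no profitable deviation.

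Now hold $k$ fixed and let $\beta\to0$. Each value $w_j$ leads its task by at least $\eta a$, so each large producer earns at least $k-o(1)$.

Consider a deviation by large producer $i$. On a fixed task, its best rival value $M_{-i}$ is always at least $z$. With probability $1-1/k$, it equals $w_j$ for a uniform $j$. Hence, for $y\ge0$,
$$\Pr(M_{-i}\le y)\le y+\mathbf 1_{y\ge z}/k\le(1+\eta/2)y .$$
If $M_{-i}>(1+\eta/2)x$, value $x$ trails by at least $z\eta/3$ and is picked with probability at most $e^{-z\eta/(3\beta)}$. So every deviation earns at most $(1+\eta/2)^2(1-\eta)k+o(1)$. The coefficient of $k$ is below 1, and we have a CCE for all small $\beta$.

Finally, $W\le T\bar w$ and $\mathrm{OPT}=(1-\eta)\big(T+(\rho T-k)a\big)$. For small $\eta$ and large $k$, the resulting bound on $W/\mathrm{OPT}$ is arbitrarily close to $(1+a^2)/(2(1+\rho a))$. This equals $1/R(\rho)$ by (2). Taking $\beta$ small also gives the condition on the noise term. $\blacksquare$

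## C Proofs for Section 6

### Proof of Lemma 2

Let $d=\varepsilon/N$, and give the $i$th entrant budget $T(1+id)$. Take $\beta$ small enough that $\beta\log N\le d/2$ and $Te^{-d/(2\beta)}<1/2$.

Suppose that the first $i-1\ge1$ entrants have spread evenly. Value $x$ then wins any task with probability $1/(1+e^{(\Lambda-x)/\beta})$, for a common $\Lambda\le1+(i-\frac12)d$. Spreading evenly earns entrant $i$ more than $T-\frac12$. So a best response must win every task with probability above $\frac12$, which requires all its values to exceed $\Lambda$. The win probability is strictly concave there, so spreading evenly is the unique best response.

By induction, all entrants spread evenly. Then $W\le(1+\varepsilon)T$, while $\mathrm{OPT}\ge nT$. $\blacksquare$

### Proof of Lemma 3

Take an integer $k\ge\max(2,4N^2/\varepsilon)$. There are $k$ tasks with cap $1$ and $N$ tasks with cap $k$. Every budget is $k$, so $\mathrm{OPT}=Nk$. Take $\beta\le1$ small enough for the condition on the noise term.

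Each producer can deviate by placing $1$ on every low-cap task. Fix such a task $t$ and let $y_j=e^{(v_{jt}-1)/\beta}$. Then $1-y_j\ge(1-v_{jt})/2$. By Cauchy–Schwarz, the $N$ deviation payoffs on this task sum to
$$\sum_i\frac1{1+\sum_{j\ne i}y_j}\ \ge\ \frac{N^2}{N^2-(N-1)\sum_j(1-y_j)}\ \ge\ 1+\frac1{4N}\sum_j(1-v_{jt}).$$

Let $Q$ be the total value placed on high-cap tasks. It equals the sum of $\sum_j(1-v_{jt})$ over the low-cap tasks. Summing the CCE inequalities therefore gives $k+N\ge k+\mathbb EQ/(4N)$, so $\mathbb EQ\le4N^2$. Hence
$$\mathbb EW\le k+\mathbb EQ\le(1+\varepsilon)k=(1+\varepsilon)\,\mathrm{OPT}/N.\qquad\blacksquare$$
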